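\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\req}[1]{(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\sech}{\mathrm{sech}}
\newcommand{\Cr}{\mathcal{C}}

\begin{document}

\title{Condensation of volatility in the crowded Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how the volatility of the crowded Minority Game is shared among the $P$ information patterns. We consider $N$ agents with two random strategies, linear payoff, unbiased initial scores and learning rate $\Gamma=\gamma\alpha$, where $\alpha=P/N$ and $\gamma$ is fixed. The long time limit is taken first. We determine the stationary outcomes, up to errors which vanish with $\alpha$, in two cases: for patterns drawn without replacement, uniformly in $P$ (this includes the thermodynamic limit at small fixed $\alpha$), and for patterns drawn independently, at fixed $P$. We prove that {\em i)} for $\gamma>4$ the volatility condenses on a number of patterns which does not grow with $P$; {\em ii)} for $4<\gamma\le 6.08$ a single pattern carries it; and {\em iii)} if $\gamma$ is then sent to infinity, the sizes of the outcomes approach $N/2,N/4,N/8,\ldots$ and $\sigma^2\simeq(1-4^{-P})N^2/3P$. The state in which the volatility is spread over all patterns, which the continuum time theory assumes, is a saddle of the potential that selects the stationary state.
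\end{abstract}

\maketitle

\section{Introduction}

When many agents share few information patterns and learn fast, the Minority Game (MG) \cite{CZ97,Oxf} develops crowd effects, and its volatility $\sigma^2=\avg{A^2}$ becomes of order $N^2/P$. Marsili and Challet \cite{CTL} described this regime by a Langevin equation with one global temperature, proportional to $\Gamma\sigma^2$. Their derivation rests on an approximation which they could not prove in general, namely that at any time the mean square outcome $\avg{A^2|\mu}_\pi$ is the same for all patterns $\mu$.

There is however another way to produce $\sigma^2\sim N^2/P$. A handful of patterns may trigger outcomes of order $N$ while all the others stay quiet. The scaling of $\sigma^2$ does not distinguish the two possibilities. Which one does the game choose, if it is played for long enough?

The generating functional theory \cite{HC,CH} does not decide this, because it takes $N\to\infty$ before $t\to\infty$. The closest work we know is that of Yang, Ting and Wong \cite{YTW}. For deterministic agents with random biases and $P=2,4,8$, they found by simulation and stability analysis that patterns start to oscillate one after the other as the biases are reduced. They reported that this cascade is blurred at larger $P$. The onset of oscillations was located earlier in Ref.~\cite{MC}.

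We study the stationary state of the discrete game itself, at fixed $\gamma=\Gamma/\alpha$ and small $\alpha$. Patterns are drawn either without replacement, with no further restriction on $P$, or independently, with $P$ fixed. Up to errors which vanish with $\alpha$, we prove the following.
\begin{enumerate}
\item The stationary state sits at the {\em global} maxima of an explicit potential, which is that of a ferromagnetic Hopfield model with diluted patterns.
\item For every $\gamma>4$ the whole volatility is carried by at most $K(\gamma)$ patterns, however large $P$ is. The kurtosis of $A$ is then of order $P$.
\item For $4<\gamma\le 6.08$ exactly one pattern oscillates, with an amplitude given by a Curie--Weiss equation.
\item For large $\gamma$ the $k$-th most volatile pattern has $|A|\simeq N/2^k$.
\end{enumerate}

The geometric sequence of item 4 is known in neural networks as the hierarchical retrieval state \cite{Agl}, and its optimality comes from a classical bound on the mean difference \cite{Pla}. A leading term $N^2/3P$ also appears in the crowd--anticrowd approximation \cite{Crowd}, which works with a reduced set of strategies. Our main task is to show that the MG, which has quenched disorder and no detailed balance, selects these maxima. We do so by balancing rare transitions in the spirit of Freidlin and Wentzell \cite{FW}, with estimates that remain valid when the dimension $P$ is proportional to $N$.

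\section{The Model}

Agent $i=1,\ldots,N$ has two strategies $a_{\pm,i}\in\{-1,1\}^P$, whose entries are independent fair signs. At time $t$ a pattern $\mu(t)$ is announced. Each agent independently picks $s_i(t)=\pm$ with probability proportional to $e^{\Gamma U_{s,i}(t)}$, and
\be
A(t)=\sum_i a^{\mu(t)}_{s_i(t),i},\qquad
U_{s,i}(t+1)=U_{s,i}(t)-a_{s,i}^{\mu(t)}\frac{A(t)}{P},\qquad U_{s,i}(0)=0 .
\ee
We divide time into {\em periods} of $P$ rounds and consider two sources of information.
\begin{itemize}
\item[(I)] The $\mu(t)$ are independent and uniform, as in Ref.~\cite{CTL}.
\item[(S)] Patterns are shuffled: each period presents every pattern once, in a fresh uniformly random order.
\end{itemize}
The parameter $\gamma=\Gamma/\alpha$ is the learning rate in the normalization of Ref.~\cite{MC}, whose threshold for crowd effects tends to $4$ as $\alpha\to0$.

The scores always have the form $\Gamma U_{s,i}=a_{s,i}\cdot c$ with $c\in(\gamma/N)\mathbb{Z}^P$. A round with pattern $\mu$ changes only one component,
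\be
c_\mu\to c_\mu-\gamma q,\qquad q=A/N .
\ee
Observed at the ends of periods, $c$ is a Markov chain. We write $\avg{\ldots}$ for averages in a stationary state $\pi$ of this chain, so that $\alpha\sigma^2/N=\avg{\sum_t q(t)^2}$, with the sum over one period. The Euclidean norm is $\|c\|$, while $|c|$ is the vector of {\em amplitudes} $|c_\mu|$.

Let $\xi_i=(a_{+,i}-a_{-,i})/2$ and $\Omega=\sum_i(a_{+,i}+a_{-,i})/2$, and let $e_\mu$ be the unit vectors. Then
\be
\E[e^{uA}\,|\,c,\mu]=e^{N[F(c+ue_\mu)-F(c)]},\qquad
F(c)=\frac1N\Big[\Omega\cdot c+\sum_i\log\cosh(\xi_i\cdot c)\Big].
\label{mgf}
\ee
Thus $q$ has mean $\partial_\mu F$ and variance $\partial_\mu^2F/N\le1/N$. The disorder average of $F$ is $f(c)=\E\log\cosh(\xi\cdot c)$, where the $\xi^\mu$ are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Our potential is
\be
\Phi(c)=f(c)-\|c\|^2/\gamma .
\ee
It is invariant under permutations and sign changes of the components.

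An exactly solvable population shows where $\Phi$ comes from. Suppose that each of the $4^P$ pairs of strategies is held by the same number of agents, so that $F=f$. By Eq.~\req{mgf}, the outcome $A$ has probability $G(A)e^{c_\mu A-Nf(c)}$, where $G$ does not depend on $c_\mu$ and, by symmetry, is even. If $c_\mu'$ is the updated component, this probability times $e^{N\Phi(c)}$ equals $G(A)e^{-Nc_\mu c'_\mu/\gamma}$ times a function of the other components. This is symmetric in $c_\mu$ and $c'_\mu$. Hence $e^{N\Phi}$ satisfies detailed balance, much as in parallel spin dynamics \cite{Per}. Random strategies destroy the symmetry, but the selection of the maxima of $\Phi$ survives.

\medskip\noindent{\bf Theorem.} {\em Fix $\gamma>0$ and $\epsilon>0$, and in case (I) fix also $P$. There are $n_0,\kappa>0$ such that, whenever $N\ge n_0P$, the following holds with probability at least $1-e^{-\kappa N}$ over the strategies. The chain almost surely enters a positive recurrent class, and in every stationary state
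\be
\Big\langle\sum_{t\in{\rm period}}\Big(\frac{|A(t)|}{N}-m_{\mu(t)}\Big)^2\Big\rangle\le\epsilon .
\label{main}
\ee
Here $m=2|x|/\gamma$, and $x$ is a global maximizer of $\Phi$ on $\R^P$ nearest to the value of $c$ at the start of the period.}

\medskip\noindent{\bf Proposition.} {\em Let $x$ maximize $\Phi$ on $\R^P$, and list the entries of $m=2|x|/\gamma$ in decreasing order.
\begin{itemize}
\item[i)] If $\gamma\le4$ then $m=0$. If $\gamma>4$ then $m\ne0$, and $m$ has at most $K(\gamma)$ non-zero entries. The possible lists of these entries are the same for all $P\ge K(\gamma)$.
\item[ii)] If $4<\gamma\le\gamma_1=8\log(2+\sqrt3)/\sqrt3=6.08\ldots$, the only non-zero entry is the positive root of $2m_1=\tanh(\gamma m_1/2)$.
\item[iii)] As $\gamma\to\infty$, $\sum_{k\le P}(m_k-2^{-k})^2\to0$ uniformly in $P$.
\end{itemize}}

Below, $C$ and $\kappa$ are positive constants which may change from line to line. They may depend on $\gamma$ and on the radius of a ball containing the states considered, and in case (I) on $P$, but never on $N$.

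\section{The potential}

We first describe the states in a way which has a limit as $P\to\infty$. A {\em profile} is a pair $z=(x,r)$, with $x_1\ge x_2\ge\ldots\ge0$ and $\sum_kx_k^2\le r$. We put $p_k=x_k^2$ and $b=r-\sum_kp_k$. The profile of $c$ consists of its ordered amplitudes and $r=\|c\|^2$. Profiles with $b>0$ arise as limits in which part of $\|c\|^2$ is spread over many patterns. Under componentwise convergence the sets $\{r\le R\}$ are compact and metrizable.

We have $\sech^2y=\int\cos(\omega y)\rho(\omega)d\omega$ with $\rho(\omega)=\omega/[2\sinh(\pi\omega/2)]>0$. Hence $f$ and $\Phi=f-r/\gamma$ extend to all profiles through
\be
f=\int\frac{1-\varphi(\omega)}{\omega^2}\rho(\omega)\,d\omega,\qquad
\varphi(\omega)=e^{-b\omega^2/4}\prod_k\phi(p_k\omega^2),
\label{fourier}
\ee
where $\phi(u)=\cos^2(\sqrt u/2)=1-u/4+u^2/48-\ldots$ Here $\varphi$ is the characteristic function of $Y=\sum_kx_k\xi^k+\sqrt{b/2}\,\mathcal{N}$, with $\mathcal{N}$ standard normal, and $\max(0,1-r\omega^2/4)\le\varphi\le1$.

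The derivatives of $\phi$ are bounded on $[0,\infty)$. Differentiation of Eq.~\req{fourier} in the independent variables $p_k$ and $b$ therefore gives
\be
\partial_{p_k}\Phi-\partial_b\Phi=\frac{B}{48}\,p_k+O(p_k^2),\qquad
(\partial_{p_k}-\partial_{p_l})^2\Phi=\frac{B}{24}+O(p_k+p_l)\quad(k\ne l),
\label{small}
\ee
with $B=\int\omega^2\varphi\rho\,d\omega\ge\kappa$. This is the mechanism of condensation: among patterns of small amplitude, the larger one has the advantage.

The function $\|\nabla\Phi\|^2$ extends to profiles as
\[
g=4\sum_kp_k(\partial_{p_k}\Phi)^2+4b(\partial_b\Phi)^2 .
\]
Both $\Phi$ and $g$ are continuous. Indeed, after substituting $b=r-\sum_kp_k$, the $k$-th factor of $\varphi$ is $1+O(p_k^2)$ and the $k$-th term of $g$ is $O(p_k^2)$, while $p_k\le r/k$. Since $f\le\sqrt r$, the sets $\{\Phi\ge\ell\}$ are compact.

We shall need three bounds on $\R^P$. In any ball,
\be
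\kappa\le\partial_\mu^2f\le1,\qquad
|\partial_\mu f(c)-\partial_\mu f(c')|\le C|c_\mu|\,\big\||c|-|c'|\big\|\quad\hbox{if }c_\mu=c'_\mu .
\label{lip}
\ee
The first follows from $\partial_\mu^2f=\E[(\xi^\mu)^2\sech^2Y]$. The second follows from $\partial_\mu f=2c_\mu\partial_{p_\mu}f$ and $|\partial_{p_\mu}\partial_{p_\nu}f|\le C$. On all of $\R^P$,
\be
c_\mu\partial_\mu f\ge f(c)-f(c-c_\mu e_\mu)\ge\kappa\,\frac{c_\mu^2}{1+\|c\|},
\label{coer}
\ee
by convexity and by keeping only $|\omega|\le1/(1+\|c\|)$ in the integral for the difference.

Let $\Cr=\{g=0\}$ be the set of {\em critical profiles}. On $\Cr$ we have $2r/\gamma=\E[Y\tanh Y]\le\sqrt r$, so $\Cr$ is compact. A critical profile has finitely many non-zero $p_k$. Otherwise Eq.~\req{small} would give $\partial_b\Phi=0$ as $k\to\infty$, and then $\partial_{p_k}\Phi>0$ for large $k$.

For a given number of non-zero amplitudes, and separately for $b=0$ and $b>0$, the critical profiles solve finitely many real analytic equations. Hence $\Cr$ is a countable union of {\em pieces}, each parametrized by a connected smooth manifold \cite{BM}.

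\subsection{Condensation for $\gamma>4$}

For small $c$ we have $f\simeq\|c\|^2/4$, and $f<\|c\|^2/4$ for all $c\ne0$. So $0$ is the only maximizer if $\gamma\le4$, and it is not a maximizer if $\gamma>4$.

A maximizing profile has $b=0$. Otherwise, by the first relation in Eq.~\req{small}, we could increase $\Phi$ by moving part of $b$ to a new amplitude. By the second relation, a maximizer has at most one non-zero $p_k$ below some threshold depending on $\gamma$, and this holds on $\R^P$ too. Since $r\le\gamma^2/4$, at most $K(\gamma)$ amplitudes are non-zero. For $P\ge K(\gamma)$ the maximizers on $\R^P$ are therefore exactly the vectors with a maximizing profile. This proves part {\em i)}.

\subsection{A single pattern for $4<\gamma\le\gamma_1$}

Write $\xi\cdot c=(X-X')/2$, where $X$ and $X'$ are independent copies of $\sum_\mu\pm c_\mu$ with fair signs. Let $y>0$ solve $y=(\gamma/4)\tanh y$, and let $X_*=\pm y$. The characteristic functions $\chi,\chi_*$ of $X/2,X_*/2$ are real, so $\chi^2\ge2\chi\chi_*-\chi_*^2$. Inserting this in Eq.~\req{fourier} gives
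\[
\Phi(c)-\Phi(ye_1)\le\E h(X)-h(y),\qquad
h(u)=\log\frac{\cosh u+\cosh y}{2}-\frac{u^2}{\gamma}.
\]
Now $h'(u)/u=\sinh u/[u(\cosh u+\cosh y)]-2/\gamma$, which vanishes at $u=y$.

The Taylor coefficients of $u(\cosh u+\cosh y)$ are those of $\sinh u$ multiplied by $1+\cosh y,3,5,7,\ldots$ This sequence is non-decreasing when $\cosh y\le2$, that is when $\gamma\le\gamma_1$. The ratio of the two series is an average of the sequence, with weights that shift to higher terms as $u$ grows, so it is strictly increasing. Hence $h$ is maximal only at $\pm y$. A maximizer must then have $|X|=y$ surely, which allows only one non-zero component. This proves part {\em ii)}.

\subsection{The limit $\gamma\to\infty$}

Now let $X=\sum_k\pm m_k$, and let $Q$ be its quantile function. We use $|y|-\log2\le\log\cosh y\le|y|$ and, as in Ref.~\cite{Pla}, $\E|X-X'|=2\int_0^1(2u-1)Q\,du$. Up to an error between $-4\log2/\gamma$ and $0$, the quantity $4\Phi/\gamma$ equals
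\[
\E|X-X'|-\E X^2=\frac13-\int_0^1[Q(u)-(2u-1)]^2du .
\]
So the potential favors a uniform distribution of the scores.

The function $Q$ is constant on dyadic intervals of length $2^{-P}$. The orthogonal projection of $2u-1$ on such functions is the quantile function $Q_P$ of $\sum_{k\le P}\pm2^{-k}$. A maximizer thus has $\int(Q-Q_P)^2du\le4\log2/\gamma$.

Let $\gamma\to\infty$, with $P$ constant or tending to infinity. Every limit profile of $m$ then satisfies
\[
e^{-b\omega^2/2}\prod_k\cos(m_k\omega)=\prod_{k\le P}\cos(2^{-k}\omega).
\]
The first positive zero gives $m_1=1/2$. Cancelling this factor and repeating, we find $m_k=2^{-k}$ and finally $b=0$. The norms converge as well, which proves part {\em iii)}.

\section{The cost of rare fluctuations}

The disorder enters through $W=F-f$. Given an {\em order}, i.e.\ a permutation of the patterns, let $\Delta_{<\mu}$ be the vector which keeps the components of $\Delta$ that precede $\mu$ and sets the others to zero. Appendix A proves the following.

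\medskip\noindent{\bf Lemma 1.} {\em For each integer $j\ge1$ there are $n_j\ge j$ and $\kappa_j>0$ such that, if $N\ge n_jP$, then with probability at least $1-e^{-\kappa_jN}$:
\begin{itemize}
\item[a)] $\|\nabla W\|\le1/j$ and $|\partial_\mu^2W|\le1/j$ on $\R^P$, for all $\mu$;
\item[b)] all but a fraction $e^{-jN}$ of the orders are ``good'', meaning that $\sum_\mu[\partial_\mu W(c+\Delta_{<\mu})]^2\le1/j^2$ for all $c\in\R^P$ and $\|\Delta\|\le j$.
\end{itemize}
Moreover, for every order and all $c,\Delta$,}
\be
\Big(\sum_\mu[\partial_\mu f(c+\Delta_{<\mu})]^2\Big)^{1/2}\le1+C\|\Delta\|^{1/2}.
\label{sublin}
\ee

If the Theorem were false, there would be for each $j$ a counterexample with $N\ge n_jP$ whose strategies satisfy a) and b). From now on we work along such a sequence, and $o(1)$ refers to $j\to\infty$. In particular $\alpha=o(1)$.

We may assume that $P$ is constant or tends to infinity. If it is constant, we keep only the profiles of vectors in $\R^P$, and restrict $\Cr$ accordingly. We write $\Phi^*$ for the maximum of $\Phi$, and $c\in U$ when the profile of $c$ lies in $U$.

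\subsection{Rounds and periods}

To a round with state $c$, pattern $\mu$ and outcome $q$, which leads to $c'$, we attach
\[
\Lambda=\sup_u[uq-F(c+ue_\mu)+F(c)],\quad \zeta=q-\partial_\mu F(c),\quad w=\partial_\mu W(c),\quad\lambda=-c_\mu-c'_\mu .
\]
Since $\partial_\mu^2F\le1$, we have $\zeta^2\le2\Lambda$. The Chernoff bound for Eq.~\req{mgf} gives $\Prob\{\Lambda\ge h\}\le2e^{-Nh}$, conditionally on the past. Hence $\E e^{\theta N\Lambda}\le2/(1-\theta)$ for $0<\theta<1$. A bounded number of periods contains $o(N)$ rounds, so for sums over these rounds and bounded $h$,
\be
\E\sum\Lambda=o(1),\qquad\Prob\Big\{\sum\Lambda\ge h\Big\}\le e^{-N(h-o(1))}.
\label{chern}
\ee

The point $c+\lambda e_\mu$ is $c'$ with one sign changed. We interpolate the round by $c+u\lambda e_\mu$, $0\le u\le1$, so that the amplitudes follow a continuous path. Since $\gamma q=2c_\mu+\lambda$,
\be
\Phi(c+u\lambda e_\mu)-\Phi(c)=f(c+u\lambda e_\mu)-f(c)-u\lambda q+u(1-u)\lambda^2/\gamma .
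\label{ident}
\ee
With the definition of $\Lambda$ and Lemma 1a, this gives
\be
\Phi(c+u\lambda e_\mu)\ge\Phi(c)-\Lambda-|\lambda w|-\lambda^2/j .
\label{down}
\ee
In a ball we may instead use $\partial_\mu^2f\ge\kappa$ and $q-\partial_\mu f=w+\zeta$ in Eq.~\req{ident} with $u=1$. We obtain
\be
\Phi(c')-\Phi(c)\ge\kappa\lambda^2-C(\Lambda+w^2),\qquad\lambda=\gamma(\partial_\mu\Phi+w+\zeta).
\label{up}
\ee

Now let $c\to c'$ be a whole period, in a good order and inside a ball. Then $\sum w^2=o(1)$ and $\sum\lambda^2=\|c+c'\|^2\le C$. By Eq.~\req{lip}, the value of $\partial_\mu\Phi$ when $\mu$ is played differs from $\partial_\mu\Phi(c)$ by at most $C|c_\mu|(\sum\lambda^2)^{1/2}$. Hence $g(c)\le C\sum(\lambda^2+w^2+\zeta^2)$, and summing Eq.~\req{up} yields
\be
\Phi(c')-\Phi(c)\ge\kappa\Big[g(c)+\sum\lambda^2\Big]-C\sum\Lambda-o(1).
\label{period}
\ee

\subsection{Drift towards the critical profiles}

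\noindent{\bf Lemma 2.} {\em For large $j$ the chain almost surely enters a positive recurrent class. For any open $U\supset\Cr$, all stationary states satisfy $\pi(U)=1-o(1)$.}
\medskip

We may take $U$ bounded. It is enough to show that over one period, uniformly in $c$,
\be
\E[\Phi(c')-\Phi(c)]\ge\kappa_U\mathbf{1}_{c\notin U}-o(1),\qquad\kappa_U>0 .
\label{drift}
\ee
Foster's criterion for $\Phi^*-\Phi\ge0$ then gives the first claim, and summation over many periods gives the second.

In case (S), call a period {\em regular} if its order is good and $\sum\zeta^2\le1$. By Eq.~\req{chern} this fails with probability at most $e^{-\kappa N}$. Since always $|\Phi(c')-\Phi(c)|\le CP(1+\|c\|)$, irregular periods contribute $o(1)(1+\|c\|)$ to the expectation.

In a regular period the displacement never exceeds a constant $R_1$. Indeed one round moves $c$ by at most $\gamma$. At the first time that the displacement exceeds $R_1$, Lemma 1b and Eq.~\req{sublin} would give $R_1\le\gamma(3+C\sqrt{R_1+\gamma})$, which is false for large $R_1$. So $|f(c')-f(c)|\le R_1$, and by Eq.~\req{coer}
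\[
\|c'\|^2-\|c\|^2\le R_1^2-\frac{\kappa\|c\|^2}{1+R_1+\|c\|}+2\gamma\|c\|\Big(\sum(w+\zeta)^2\Big)^{1/2}.
\]
On regular periods the last square root has mean $o(1)$. This proves Eq.~\req{drift} outside a large ball. Inside the ball it follows from Eqs.~\req{chern} and \req{period}, because $g$ is bounded away from zero outside $U$.

In case (I), $P$ is fixed and displacements are bounded. Outside a large ball, Eq.~\req{coer} shows that each round lowers $\|c\|^2$ by at least $\kappa\|c\|$ on average. Inside it, the mean gain in $\Phi$ is at least $-o(1)$ for any sequence of patterns, by Eq.~\req{up}. With probability $P!/P^P$ the period is a permutation, and then Eq.~\req{period} applies. Note that at fixed $P$ all orders are good for large $j$.

\subsection{Descents}

\noindent{\bf Lemma 3.} {\em Fix a level $\ell$ and an open $U\supset\Cr$. Start from $c$, and stop at the first end of a period at which the state is in $U$. The probability that the interpolated path goes below $\Phi=\ell$ by then is at most $e^{-N(\Phi(c)-\ell-o(1))}$, uniformly in $c$.}
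\medskip

Until it goes below $\ell$, the path stays in a ball. Suppose that it lasts for $L$ periods with good orders without descending or stopping. By Eq.~\req{period}, $\sum\Lambda$ is then as large as we wish, if $L$ is a large enough constant.

In case (S) this event is negligible by Eq.~\req{chern}, and so is the occurrence of a bad order in $L$ periods. A descent within $L$ periods with good orders requires $\sum\Lambda\ge\Phi(c)-\ell-o(1)$, by Eq.~\req{down}. Equation \req{chern} concludes the proof.

In case (I), a pattern may be absent for a very long time. Still, any $L$ consecutive periods are all permutations, with $\sum\Lambda\le1$, with probability bounded away from zero. So the path survives $N^2$ periods with probability at most $e^{-\kappa N^2}$. Define
\be
H=\sum(\Lambda-N^{-1/2})_+ .
\label{Hdef}
\ee
Each term satisfies $\E\exp[\theta N(\Lambda-N^{-1/2})_+]\le1+2e^{-\sqrt N}/(1-\theta)$. Over $N^2$ periods we therefore still have $\Prob\{H\ge h\}\le e^{-N(h-o(1))}$. Appendix B shows that any trajectory in a ball, whatever its length and its sequence of patterns, lowers $\Phi$ by at most $H+o(1)$. Applying Eq.~\req{down} to the last round completes the proof.

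\subsection{Steering}

For lower bounds on probabilities we force the game along chosen paths. Let $c,c'\in\R^P$ be bounded along our sequence. We say that the move $c\to c'$ {\em costs at most} $h$ if, from any state within $o(1)$ of $c$, the game is within $o(1)$ of $c'$ after a prescribed and bounded number of periods with probability at least $e^{-N(h+o(1))}$. We require the same after any signed permutation is applied to both vectors. Costs of successive moves add up.

\medskip\noindent{\bf Lemma 4.} {\em Let either a) $\lambda=0$, with $\delta\ge0$ a small enough constant, or b) $\lambda=-c-c'$, with $\delta=0$. Put $c^{(\mu)}=c+(c'-c)_{<\mu}$ and
\[
d_\mu=(c_\mu-c'_\mu)/\gamma-\partial_\mu f(c^{(\mu)}+\lambda_\mu e_\mu).
\]
Suppose that $\|d\|\le\delta+o(1)$ for a fraction $e^{-o(N)}$ of the orders. Then $c\to c'$ costs at most $C\delta^2$ in case a), and at most $\Phi(c)-\Phi(c')$ in case b).}
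\medskip

The hypothesis is invariant under signed permutations. With probability $e^{-o(N)}$ the period follows one of these orders, and the order is good. We condition on it.

Let $\hat c^{(\mu)}$ be the actual state when $\mu$ is played. Tilt the law of $A$ by $e^{\hat\lambda_\mu A}$, where $\hat\lambda_\mu$ solves
\[
\partial_\mu F(\hat c^{(\mu)}+\hat\lambda_\mu e_\mu)=(c_\mu-c'_\mu)/\gamma .
\]
The tilted $q$ has the desired mean and a variance of at most $1/N$. We stop tilting if the sum of the squared deviations exceeds $\sqrt\alpha$, which has tilted probability at most $\sqrt\alpha$. Until then $\|\hat c^{(\mu)}-c^{(\mu)}\|=o(1)$.

By Eq.~\req{lip} and Lemma 1, the equations for $\hat\lambda$ are satisfied by $\lambda$ up to an error of norm $\delta+o(1)$. Since $\partial^2_\mu F\ge\kappa$ in a ball, the solutions exist and $\|\hat\lambda-\lambda\|\le C\delta+o(1)$, over the tilted rounds.

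The relative entropy $D$ of the tilted process is the mean of
\[
N\sum_\mu\int_0^{\hat\lambda_\mu}u\,\partial_\mu^2F(\hat c^{(\mu)}+ue_\mu)\,du .
\]
In case a) this is at most $N(C\delta^2+o(1))$. In case b) we may replace $\hat\lambda,F,\hat c$ by $\lambda,f,c$, with a total error $o(N)$. After integration by parts, Eq.~\req{ident} turns the $\mu$-th integral into $\Phi(c^{(\mu)})-\Phi(c^{(\mu)}+\lambda_\mu e_\mu)-\lambda_\mu d_\mu$. The sum telescopes to $\Phi(c)-\Phi(c')+o(1)$. An event of tilted probability $p$ has true probability at least $e^{-(D+\log2)/p}$, and the lemma follows.

\medskip
We use two kinds of moves.

{\em Ascents and their reversals.} For each order, run a noiseless period from $c$, with $q=\partial_\mu f$ in each round. By Eq.~\req{ident} each round increases $\Phi$, so the path stays in a ball. As in Eq.~\req{period}, the total gain is at least $\kappa g(c)$.

Cover this ball by $(C/\alpha)^P=e^{o(N)}$ balls of radius $\alpha$. One of them receives the endpoints of a fraction $e^{-o(N)}$ of the orders. We call its center $c'$ a {\em successor} of $c$. Then
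\be
\Phi(c')\ge\Phi(c)+\kappa g(c)-o(1),\qquad c\to c'\hbox{ costs }0,\qquad c'\to c\hbox{ costs at most }\Phi(c')-\Phi(c).
\label{succ}
\ee
The second claim is Lemma 4a. The third is Lemma 4b for the reversed orders. Indeed, if $c'$ is the exact endpoint, the tilt $-c_\mu-c'_\mu$ leads to $c^{(\mu)}$ with the sign of component $\mu$ changed, where $\partial_\mu f=(c'_\mu-c_\mu)/\gamma$. So $d=0$, and moving $c'$ by $\alpha$ changes $d$ by $O(\alpha)$, by Eq.~\req{lip}.

{\em Slides.} Let $c(u)$, $0\le u\le1$, be a bounded path with speed at most $v$, on which $g\le g_0+o(1)$. We follow it in $n$ periods, with targets $(-1)^kc(k/n)$. By Eq.~\req{lip}, each period has $\|d\|\le C(v/n+\sqrt{g_0})+o(1)$ for $\lambda=0$. If this is small, the total cost is at most
\be
C(v^2/n+ng_0).
\label{slide}
\ee

\section{Stationary state}

Pass to a subsequence along which $-N^{-1}\log\pi(V)$ converges in $[0,\infty]$ for every $V$ in a countable base of open sets of profiles. Let $I(z)$ be the supremum of these limits over $V\ni z$. Every neighborhood of $z$ has probability at least $e^{-N(I(z)+o(1))}$. If $u<I(z)$, some neighborhood has probability at most $e^{-Nu}$ for large $j$. We shall show that
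\be
I=\Phi^*-\Phi\quad\hbox{on }\Cr .
\label{rate}
\ee

\subsection{The rate function on critical profiles}

Given $z\in\Cr$ and $\eta>0$, there are arbitrarily small neighborhoods $V_z$ in which any state can be moved to any other, up to a signed permutation, at cost at most $\eta$.

To see this, define $V_z$ by confining $r$ and finitely many $p_k$ to open intervals. Join the ordered squared amplitudes $p,p'$ of the two states by $p\cos^2\theta+p'\sin^2\theta$. The square roots move with bounded speed, and the path stays in $V_z$. In Eq.~\req{slide} we first choose $n$ large, and then shrink $V_z$ to make $g_0$ small.

By stationarity, $I(z')\le I(z)+\eta$ and $I(z)\le I(z')+\eta$ for all $z'\in V_z$. So $I$ is continuous on $\Cr$, with values in $[0,\infty]$.

Two profiles in the same piece of $\Cr$ are joined by a smooth path of critical profiles. We realize this path in $\R^P$ by sharing $b$ equally among the unused components. Then $g=o(1)$ along it, and Eq.~\req{slide} gives an arbitrarily small cost in both directions. Hence $I$ is constant on each piece, and so is $\Phi$.

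It follows that $\psi=I+\Phi$ takes on $\Cr$ a compact and countable set of values in $(-\infty,\infty]$.

\subsection{Balance of rare transitions}

Suppose that $\psi$ is not constant on $\Cr$. Then its values have a gap. So there are finite $u_1<u_2$ and a partition of $\Cr$ into non-empty compact sets $\Cr_1$ and $\Cr_2$, with $\psi\le u_1$ on $\Cr_1$ and $\psi\ge u_2$ on $\Cr_2$.

Take $\eta<(u_2-u_1)/6$. Choose the $V_z$ so small that
\begin{itemize}
\item $|\Phi-\Phi(z)|\le\eta$ on $V_z$;
\item $\pi(V_z)\le e^{-N(u_2-\Phi(z)-\eta)}$ for $z\in\Cr_2$;
\item $V_z$ and $V_{z'}$ are disjoint for $z\in\Cr_1$ and $z'\in\Cr_2$.
\end{itemize}
Cover $\Cr_1$ and $\Cr_2$ by finite unions $U_1$ and $U_2$ of the corresponding sets.

Let $J_{12}$ be the stationary probability that the chain is in $U_1$ and that its next visit to $U_1\cup U_2$ is to $U_2$. Define $J_{21}$ likewise. The two kinds of transitions alternate, so $J_{12}=J_{21}$.

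Consider the supremum of $\min\Phi$ over continuous paths in $\R^P$ from $U_1$ to $U_2$. It is bounded, and we may assume that it converges to some $\ell$. Every transition from $U_2$ to $U_1$ goes below $\ell+\eta$. Lemma 3, applied in each of the finitely many $V_z$ forming $U_2$, gives
\be
J_{21}\le e^{-N(u_2-\ell-3\eta-o(1))}.
\label{J21}
\ee

For the opposite flux, take a path from $U_1$ to $U_2$ on which $\Phi\ge\ell-o(1)$. From each of its points, take successors until $U_1\cup U_2$ is reached. By Eq.~\req{succ} this needs a bounded number of steps, possibly zero. Label the point $1$ or $2$ according to the set reached. The two ends of the path have different labels, so there are points $c^1$ and $c^2$, at distance $o(1)$, with labels $1$ and $2$.

The ascent from $c^1$ ends in some $V_z$ with $z\in\Cr_1$. Starting from any state in $V_z$, the game can
\begin{enumerate}
\item slide to the end of that ascent, at cost at most $\eta$;
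\item reverse the ascent down to $c^1$, at cost at most $\Phi(z)+\eta-\ell$;
\item ascend from $c^2$ to some $V_{z'}$ with $z'\in\Cr_2$, at no cost;
\item slide to a profile which tends to $z'$, and is therefore in $U_2$, at cost at most $\eta$.
\end{enumerate}
This takes a bounded number $L$ of periods. The stationary probability of being in $U_1$ now and in $U_2$ after $L$ periods is at most $LJ_{12}$. Since $\pi(V_z)\ge e^{-N(I(z)+o(1))}$ and $I(z)+\Phi(z)\le u_1$, we get
\[
J_{12}\ge e^{-N(u_1-\ell+3\eta+o(1))},
\]
which contradicts Eq.~\req{J21}.

Hence $\psi$ is constant on $\Cr$. By Lemma 2 and compactness, $\min_\Cr I=0$. The maximizers of $\Phi$ are critical, so Eq.~\req{rate} follows.

Fix now an open neighborhood of the maximizing profiles. By Eq.~\req{rate}, the part of $\Cr$ outside it has a neighborhood of vanishing probability. With Lemma 2, this shows that $\pi$ concentrates on the maximizing profiles. These have $b=0$ and at most $K(\gamma)$ non-zero amplitudes, so $\|c-x\|\to0$ in probability, where $x$ is a nearest maximizer in $\R^P$.

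In the next period $\Phi$ can then increase only by $o(1)$. Summing Eq.~\req{up} gives $\sum\lambda^2\to0$ in probability. Since $\gamma q=2c_\mu+\lambda$, the sum in Eq.~\req{main} tends to zero in probability.

This sum is bounded by a constant in case (I), and in the regular periods of case (S). Irregular periods contribute at most $CPe^{-\kappa N}$ to its mean. So the mean tends to zero, our sequence cannot consist of counterexamples, and the Theorem is proved.

\subsection{Volatility and kurtosis}

Combining the Theorem with the Proposition, we find as $\alpha\to0$
\be
\frac{\alpha\sigma^2}{N}\simeq m_1^2\quad(4<\gamma\le\gamma_1),\qquad
\frac{\alpha\sigma^2}{N}\simeq\frac{1-4^{-P}}{3}\quad(\gamma\to\infty\hbox{ afterwards}).
\label{vol}
\ee
Since $|q|\le1$, Eq.~\req{main} controls fourth moments too. The kurtosis $\avg{A^4}/\sigma^4$ is of order $P$ for every $\gamma>4$. It is asymptotic to $P$ in the first regime of Eq.~\req{vol}, and to $3P/5$ in the second when $P$ is large.

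At a typical time, the mean square outcome of the leading pattern is of order $P\sigma^2$. In the two cases that we treat, the approximation $\avg{A^2|\mu}_\pi\approx\sigma^2$ therefore fails in the stationary state by a factor of order $P$.

Condensation also changes the value of $\sigma^2$. For $\gamma>4$ the only non-zero critical profile with $x=0$ has $b=b_0$, where $\E\,\sech^2(\sqrt{b_0/2}\,\mathcal{N})=4/\gamma$. It maximizes $\Phi$ in the direction of $b$, but by Eq.~\req{small} it is a saddle, and by Eq.~\req{rate} it is exponentially unlikely. It would give $\alpha\sigma^2/N=4b_0/\gamma^2$.\footnote{This is what a formal small-$\alpha$ evaluation of the stationary law of Ref.~\cite{CTL} yields. In our variables that law is $e^{-\beta NF(c)}$ with $\beta=2N/\gamma\sigma^2$, so $\avg{c\cdot\nabla F}=\gamma\alpha\sigma^2/2N$. Assuming $\nabla F\simeq2(\partial_bf)c$ and $\alpha\sigma^2/N\simeq\|\nabla F\|^2$, one gets $\partial_b\Phi=0$. None of our proofs uses this heuristic remark.} Near the threshold this is $(\gamma-4)/8$, whereas Eq.~\req{vol} gives $3(\gamma-4)/16$. For large $\gamma$ it tends to $1/\pi$, whereas Eq.~\req{vol} gives $1/3$ at large $P$.

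\section{Conclusions}

In the regime studied here, the crowded MG does not spread its volatility over the information patterns. A pattern which oscillates strongly polarizes the agents and makes them less responsive to the other patterns. In the long run a bounded number of patterns take all the volatility. The plain game, with no option to abstain, thus produces rare outcomes of order $N$ on a quiet background.

Three questions are left open. First, for independently drawn patterns we have assumed that $P$ is fixed. We expect the same picture at small fixed $\alpha$, but our estimates do not control the errors which may accumulate in patterns that are absent for many periods. Second, we keep $\Gamma/\alpha$ fixed as $\alpha\to0$, so neither fixed $\Gamma$ nor the deterministic game is covered. Third, we do not estimate the time needed to condense. At fixed $\alpha$ we expect it to be exponential in $N$. In that case the theories of Refs.~\cite{CTL,CH} would describe a long-lived metastable state, and the limits $N\to\infty$ and $t\to\infty$ would not commute.

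\appendix

\section{Estimates on the disorder}

We prove Lemma 1, using the standard net and Vapnik--Chervonenkis (VC) bounds of Ref.~\cite{Ver}.

\medskip
{\em Part a).} When $P/N$ is small, outside an exponentially unlikely event, $\|\Omega\|/N$ is as small as we wish and $N^{-1}\sum_i(\xi_i\cdot v)^2\le1$ for all unit vectors $v$. Apart from the term in $\Omega$, the quantity $v\cdot\nabla W$ is the deviation of the empirical mean of $(\xi\cdot v)\tanh(\xi\cdot c)$ from its expectation. Clipping $\xi\cdot v$ at $\pm T$ changes this deviation by at most $2/T$.

After clipping, each factor is a constant plus an integral of indicators of half-spaces against a measure of bounded mass. The same holds for the two factors of $(\xi^\mu)^2\sech^2(\xi\cdot c)$, which gives $\partial_\mu^2W$. Intersections of two half-spaces have VC dimension $O(P)$. The VC inequality then gives a), with any prescribed precision, for $P/N$ small enough.

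\medskip
{\em Part b).} Fix an order and an integer $n$. Given $\|\Delta\|\le j$, cut the ordered patterns into at most $n+1$ intervals, closing an interval as soon as its sum of $\Delta_\mu^2$ exceeds $j^2/n$. Let $\mu^-$ be the first pattern of the interval containing $\mu$, and let $M_\mu=\xi\cdot\Delta_{<\mu}$. For $\|v\|\le1$ define a random function of $y\in\R$,
\[
Z(y)=\sum_\mu v_\mu\xi^\mu\,[\tanh(y+M_\mu)-\tanh(y+M_{\mu^-})].
\]
We view $Z$ in the Sobolev space $\mathcal{H}=H^1(\R)$, whose norm dominates the supremum norm. If $Z_i$ is the copy of $Z$ built from $\xi_i$, then for every $c$
\be
\sum_\mu v_\mu\partial_\mu W(c+\Delta_{<\mu})\le\sqrt{n+1}\,\sup\|\nabla W\|+\frac1N\sum_i\|Z_i\|_{\mathcal H}+\E\|Z\|_{\mathcal H}.
\label{split}
\ee
The first term bounds the same sum with $\Delta_{<\mu^-}$ in place of $\Delta_{<\mu}$.

The terms of $Z$ are martingale differences $D_\mu$ in a Hilbert space. For $p\ge2$ such differences satisfy $\|\sum D_\mu\|_{L^p}^2\le(p-1)\sum\|D_\mu\|_{L^p}^2$ (see Ref.~\cite{Pin}). This holds because the second derivative of $u\mapsto\|X+uD\|_{L^p}^2$ is at most $2(p-1)\|D\|_{L^p}^2$. We also have
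\be
\|\tanh(\cdot+u)-\tanh(\cdot+u')\|_{\mathcal H}\le C\min(|u-u'|,|u-u'|^{1/2}).
\label{shift}
\ee
Linear forms in $\xi$ are sub-Gaussian, and $\|\Delta_{<\mu}-\Delta_{<\mu^-}\|\le j/\sqrt n$. So for two pairs $(v,\Delta)$ and $(v',\Delta')$ with the same intervals,
\[
\|Z\|_{L^p}\le Cpj/\sqrt n,\qquad\|Z-Z'\|_{L^p}\le Cpj\,(\|v-v'\|+\|\Delta-\Delta'\|).
\]
A non-negative variable $X$ with $\|X\|_{L^p}\le ps$ for all $p\ge2$ has $\E e^{X/Cs}\le2$. The mean of $N$ independent copies thus exceeds $u$ with probability at most $2^Ne^{-Nu/Cs}$.

There are at most $2^P$ systems of intervals. For each of them, take nets of mesh $2^{-l}/\sqrt n$, $l=0,1,\ldots$, in the set of compatible pairs $(v,\Delta)$. Write $Z$ as its value at the nearest point of the coarsest net plus the successive increments, and allow the empirical mean at level $l$ to reach $2^{-l/2}/20j$. The probability of a violation is at most
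\[
2^{P+N}\sum_{l\ge0}(Cj2^l\sqrt n)^{4P}\exp\Big(-\frac{N2^{l/2}\sqrt n}{Cj^2}\Big).
\]
Since $P\le N$, this is below $e^{-2jN}$ when $n=n(j)$ is large. By Markov's inequality, with probability at least $1-e^{-jN}$, violations occur for at most a fraction $e^{-jN}$ of the orders.

For the other orders, the last two terms of Eq.~\req{split} are each at most $1/4j$. Part a), with precision $1/(2j\sqrt{n+1})$, bounds the first term by $1/2j$. This proves b).

Finally, take a single interval and $p=2$. Equation \req{shift} gives $\E\|Z\|^2_{\mathcal H}\le C\|\Delta\|$. Together with $\|\nabla f\|\le1$, this proves Eq.~\req{sublin}.

\section{Arbitrary sequences of patterns at fixed $P$}

We prove the claim used in Lemma 3: at fixed $P$, a trajectory in a ball lowers $\Phi$ by at most $H+o(1)$, with $H$ given by Eq.~\req{Hdef}. The danger is that errors of size $o(1)$ per round accumulate while the state wanders along a continuum of rest points. We first exclude such continua.

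\medskip
{\em Rest points are isolated.} Let $J$ be a set of patterns, and fix the components of $c$ outside $J$. We claim that the equations $\partial_\mu\Phi=0$, $\mu\in J$, have finitely many solutions in any ball.

These equations read $c_\mu=(\gamma/2)\E[\xi^\mu\tanh(\xi\cdot c)]$, and the right side is a rational function of the $e^{c_\nu}$. If a solution were not isolated, the curve selection lemma \cite{BM} would give a non-constant analytic arc $c(s)$ of solutions. Let $u_1,\ldots,u_n$, with $n\ge1$, be a basis of the additive group generated by the functions $c_\mu(s)-c_\mu(0)$. All the $e^{c_\nu}$ lie in the field $\mathbb{C}(e^{u_1},\ldots,e^{u_n})$. By the equations, so do all the $c_\mu$, and hence all the $u_k$.

Ax's theorem \cite{Ax} states that, if $n\ge1$ power series $u_k$ without constant term are linearly independent over $\mathbb{Q}$, then $\mathbb{C}(u_1,\ldots,u_n,e^{u_1},\ldots,e^{u_n})$ has transcendence degree at least $n+1$ over $\mathbb{C}$. Here the degree is at most $n$, a contradiction.

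\medskip
{\em Induction on the patterns used.} We cut trajectories into blocks, a device familiar from the study of products of projections \cite{AA}. Fix $\delta>0$. To any stretch of a trajectory assign the additive quantity
\[
E=\Phi({\rm end})-\Phi({\rm start})+(1+\delta)H .
\]
We prove the following by induction on $J$, for all trajectories in the ball which use only patterns in $J$, and along any subsequence $j\to\infty$:

\begin{quote}
$\liminf E\ge0$. If $E\to0$, then the amplitudes stay within $o(1)$ of their initial values throughout.
\end{quote}

For a single round, Eq.~\req{down} gives $E\ge\delta H-o(1)$. If $E\to0$, then $\Lambda\to0$, and Eq.~\req{up} gives $\lambda\to0$ and $\partial_\mu\Phi\to0$.

The statement is trivial for empty $J$. Assume it for the proper subsets of $J$. We may suppose that the amplitudes outside $J$ converge. Let $\mathcal{Z}$ be the finite set of amplitude vectors in the closed ball which have these limiting values and satisfy $\partial_\mu\Phi=0$ for all $\mu\in J$.

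Cut the trajectory into blocks, ending each block as soon as all patterns of $J$ have appeared in it. The final remainder, and each block without its last round, use proper subsets of $J$. So any sequence of blocks has $\liminf E\ge0$. If $E\to0$ for these blocks, the same holds for each of their rounds. The amplitudes then move by $o(1)$, and $\partial_\mu\Phi\to0$ for all $\mu\in J$.

Consequently, for every $\eta>0$ there is $\kappa_\eta>0$ with the following property for large $j$. Each block either has $E\ge\kappa_\eta$, or is {\em idle}, meaning that it stays within $\eta$ of one point of $\mathcal{Z}$.

Go along the trajectory. Whenever an idle block is met, group it with everything up to the last idle block near the same point, and continue from there. This produces at most $|\mathcal{Z}|$ groups, each with $E\ge-C\eta$. The other blocks have $E>0$, and the remainder has $E\ge-o(1)$. Letting $\eta\to0$ gives $\liminf E\ge0$.

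If $E\to0$, what we have just proved shows that $E\to0$ for every stretch of the trajectory. Then, for any $\eta$, all blocks are eventually idle. Consecutive blocks share an endpoint, so for small $\eta$ they are all near the same point of $\mathcal{Z}$. The remainder moves by $o(1)$, by the induction hypothesis. This completes the induction.

Taking $J=\{1,\ldots,P\}$ and letting $\delta\to0$ proves the claim.

\end{document}
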